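# Robust Sub-Gaussian Mean Estimation at Every Sample Size via $\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary replaces an unknown fraction $\alpha$ of $n$ samples from a sub-Gaussian distribution on $\mathbb R^d$ with unknown covariance. We ask how closely an efficient algorithm can recover the average of the samples before corruption. For all $n$, $d$ and $\alpha\le 1/4$, we achieve error

$$\sqrt{\alpha d/n}+\inf_{t\in\{1,2,\dots\}}\alpha^{1-\frac1{2t}}\max\{1,d^t/n\}^{\frac1{4t}}$$

in polynomial time, up to logarithmic factors. We prove a matching lower bound against low-degree polynomial tests. Adding $\sqrt{d/n}$ gives the corresponding rate for the population mean. The estimator minimizes the $\ell_1$ norm of an outlier indicator vector under a semidefinite constraint on sums of few data points. The same indicator vector also estimates the covariance in spectral norm.

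## 1 Introduction

Robust mean estimation asks for the mean of a distribution on $\mathbb R^d$ when a fraction $\alpha$ of $n$ samples is corrupted. If only the covariance is bounded, the best error is of order $\sqrt\alpha+\sqrt{d/n}$, and the line of work begun in [3, 4] attains it in polynomial time. For sub-Gaussian distributions, exponential-time estimators achieve $\alpha\sqrt{\log(1/\alpha)}+\sqrt{d/n}$ [5]. When the covariance is unknown, how much of this gain survives in polynomial time depends on the sample size. This dependence has been known only in part.

Liu, Deshmukh and Veeravalli [1] (see also [2]) approach the problem through compressive sensing. They seek the sparsest *outlier indicator vector* for which the remaining points have bounded second moment. They judge an estimator by its *recovery error*, the distance to the average of the uncorrupted samples. This criterion is finer than the distance to the population mean, because it excludes the sampling error $\sqrt{d/n}$.

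Their constraint cannot give recovery error below the order $\sqrt\alpha$, even for standard Gaussian data with $n\gg d$. Indeed, moving $\alpha n$ points to $e_1/(2\sqrt\alpha)$ does not violate it. Recovery guarantees in compressive sensing rest on combinations of *few* vectors, and we use a constraint of that kind.

The closest earlier work is by Diakonikolas, Hopkins, Pensia and Tiegel. They proved that sub-Gaussian moments have sum-of-squares certificates [7]. Together with [6], this gives error $\alpha^{1-1/(2t)}$ from $\mathrm{poly}(d^t,1/\alpha)$ samples. With fewer samples, the empirical $2t$-th moment is of order $1+d^t/n$, so this route loses a factor $\max\{1,d^t/n\}^{1/(2t)}$. In [8] they beat $\sqrt\alpha$ once $n$ exceeds roughly $\alpha^2d^{2+\varepsilon}$. That proof uses graph matrices, and the exponent of the running time grows as $\varepsilon\to0$.

For Gaussians with *known* covariance and $n\ge d$, Chen, Ding, Majid and McKelvie [9] obtain recovery error $\tilde O(\alpha+\sqrt\alpha(d/n)^{1/4})$ and give low-degree evidence for a computational gap. Information-theoretic limits in that setting are studied in [10].

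We show that the rate for the sub-Gaussian class is

$$\mathcal E(n,d,\alpha)=\sqrt{\frac{\alpha d}{n}}+\inf_{t\in\{1,2,\dots\}}\alpha^{1-\frac1{2t}}\max\Big\{1,\frac{d^t}{n}\Big\}^{\frac1{4t}}. \tag{1}$$

The first term dominates when $n\le d$. For larger $n$, the second term behaves as follows.

| Regime | Second term of (1) |
|---|---|
| $\alpha\le n^{-1/2}$ | $\alpha d^{1/4}$ |
| $\alpha>n^{-1/2}$ and $d^t\le n\le\alpha^{2/t}d^{t+1}$ | $\alpha^{1-1/(2t)}$ |
| $\alpha>n^{-1/2}$ and $\max\{d^t,\alpha^{2/t}d^{t+1}\}\le n\le d^{t+1}$ | $\alpha^{1-1/(2t+2)}(d^{t+1}/n)^{1/(4t+4)}$ |

Thus ranges in which more data does not help alternate with ranges of polynomial decay. The threshold in [8] is the end of the first flat range.

The main step is a new certificate for Gaussian matrices. It applies the Cauchy–Schwarz and rearrangement device from tensor problems [11, 12] to a $d\times d^{t-1}$ flattening of Hermite tensors. Passing from Gaussian to sub-Gaussian data by Talagrand's comparison theorem is an idea of [7]. Our lower bound follows the moment-matching method of [13].

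**Contributions**

- We achieve recovery error $\tilde O(\mathcal E)$ for every $n$ and $d$, without knowing $\alpha$ (Theorem 3). The running time is one fixed polynomial across all regimes.
- We certify sparse singular values of sub-Gaussian matrices at every aspect ratio (Corollary 1). This replaces the $d^\varepsilon$ loss in [8] by logarithms and extends that result to every order $t$. It also yields robust covariance estimation (Corollary 2).
- We show that improving the second term of (1) by a factor $\kappa$ would solve a testing problem that requires polynomials of degree $\Omega(\kappa^4)$ (Theorem 4). The first term is necessary for every estimator.

## 2 Objective function

Throughout, $n,d\ge2$ and $L=\log(4nd)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

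**Definition 1.** A random vector $y$ with mean $x^*$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle u,y-x^*\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

**Definition 2.** Let $\tilde y_1,\dots,\tilde y_n$ be i.i.d., with average $\bar x^*$. An adversary who sees them replaces at most $k=\alpha n$ of them. The result $y_1,\dots,y_n$ is an *$\alpha$-corrupted sample*. The *recovery error* of an estimate $\hat x$ is $\|\hat x-\bar x^*\|$.

Let $\tilde Y$ and $Y$ be the matrices with these rows. Let $m$ be the least positive integer with $d^m\ge n$, so that $d^{m-1}<n$ and $m\le2L$. For $1\le k\le n$, put

$$R_t(k)=\Big(\frac{\max\{n,\sqrt{nd^t}\}}{k}\Big)^{\frac1{2t}},\qquad R(k)=\inf_{t\ge1}R_t(k),\qquad B(k)=\sqrt{kd}+kR(k).$$

Set $B(0)=0$. Then $\mathcal E=B(\alpha n)/n$.

**Lemma 1.** *We have $1\le R(k)\le d^{1/4}$. If $k\le\sqrt n$, then $R(k)=d^{1/4}$. If $k>\sqrt n$, then $R(k)=\min_{t\le m}R_t(k)$. Moreover, $B(k)/k$ is nonincreasing and $B(k)/\sqrt k$ is nondecreasing.*

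*Proof.* Write $R_t(k)=\max\{(n/k)^{1/(2t)},\,d^{1/4}(\sqrt n/k)^{1/(2t)}\}$. This is at least $1$ and tends to $d^{1/4}$ as $t\to\infty$. If $k\le\sqrt n$, the second entry is at least $d^{1/4}$. If $k>\sqrt n$, the second entry increases with $t$ and is the maximum for $t\ge m$. The last assertion holds because $R_t(k)$ is proportional to $k^{-1/(2t)}$. ∎

We want to control the largest norm of a sum of at most $k$ rows of a matrix $A$. This is the maximum of $s^\top Av$ over $k$-sparse $s\in\{0,1\}^n$ and unit vectors $v$. We relax it as follows.

**Definition 3.** Let $\mathcal P$ be the space of functions on $\{0,1\}^n\times S^{d-1}$ of the form $f_0(v)+\sum_i s_if_i(v)$, where each $f_i$ is a polynomial of degree at most $m$. A *$k$-sparse pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on the span of $\{ff':f,f'\in\mathcal P\}$ such that

$$\tilde{\mathbb E}1=1,\quad \tilde{\mathbb E}f^2\ge0\ \ (f\in\mathcal P),\quad \tilde{\mathbb E}s_is_j\ge0,\quad \tilde{\mathbb E}\sum_is_i\le k,\quad \tilde{\mathbb E}\Big(\sum_is_i\Big)^2\le k^2.$$

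For $A\in\mathbb R^{n\times d}$, let $\Psi_k(A)$ be the supremum of $\tilde{\mathbb E}[s^\top Av]$ over these functionals.

Let $b_j=\sigma L^{C_0}B(j)$, where $C_0$ is the absolute constant of Theorem 1 below. Given a center $x$ and a bound $r$ on its error, our objective is

$$\min_{h\in[0,1]^n}\|h\|_1\quad\text{s.t.}\quad \Psi_j\big(\operatorname{diag}(\mathbf 1-h)(Y-\mathbf 1x^\top)\big)\le b_j+jr,\qquad j=1,\dots,n. \tag{2}$$

Here $h$ is the outlier indicator vector of [1]. Imposing the constraint for every $j$ removes the need to know $\alpha$.

**Lemma 2.** *The function $\Psi_k$ is convex and subadditive. If $A$ has rows $a_i$, then:*

1. *$\|\sum_iw_ia_i\|\le\Psi_k(A)$ whenever $w\in[0,1]^n$ and $\sum_iw_i\le k$.*
2. *Setting rows of $A$ to zero does not increase $\Psi_k(A)$.*
3. *$\Psi_k(\mathbf 1u^\top)\le k\|u\|$ and $\Psi_k(A)\le\sqrt k\,\|A\|$.*
4. *$\Psi_k(A)^2\le k\max_i\|a_i\|^2+k^2\max_{i\ne j}|\langle a_i,a_j\rangle|$.*

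*Proof.* The function $\Psi_k$ is a supremum of linear functions. For part 1, the extreme points $w$ are $k$-sparse binary vectors, and evaluation at such a point $(w,v)$ is a pseudo-expectation. For part 2, substituting $0$ for the corresponding variables $s_i$ preserves every condition in Definition 3. Parts 3 and 4 follow from the Cauchy–Schwarz inequality

$$(\tilde{\mathbb E}\,s^\top Av)^2\le\sum_{i,j}\tilde{\mathbb E}[s_is_j]\langle a_i,a_j\rangle.$$

Indeed, the matrix $(\tilde{\mathbb E}s_is_j)$ is positive semidefinite and entrywise nonnegative, with trace at most $k$ and entry sum at most $k^2$. ∎

We next show that clean data satisfy the constraint in (2). Let $\mathrm{He}_t$ be the monic Hermite polynomial for the standard normal law. Its roots lie in $[-2\sqrt t,2\sqrt t]$. For $g\in\mathbb R^d$ and $t\ge2$, the Hermite tensor is $\mathbb E(g+\mathrm i g')^{\otimes t}$, where $g'\sim\mathcal N(0,I)$. Let $Z(g)$ be this real symmetric tensor written as a $d\times N$ matrix, with $N=d^{t-1}$.

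For a unit vector $v$ and $\xi=\langle g,v\rangle$, Gaussian integration by parts gives

$$Z(g)v^{\otimes(t-1)}=\mathrm{He}_{t-1}(\xi)\,g-(t-1)\mathrm{He}_{t-2}(\xi)\,v,\qquad v^\top Z(g)v^{\otimes(t-1)}=\mathrm{He}_t(\xi). \tag{3}$$

Given a matrix $G$ with rows $g_i$, put $Z_i=Z(g_i)$. Let $M$ be the symmetric matrix with $N\times N$ blocks

$$M_{ii}=0,\qquad M_{ij}=Z_j^\top Z_i\quad(i\ne j).$$

The order of the factors matters. The blocks $Z_i^\top Z_j$ would define the same quadratic form on the vectors used below, but Lemma 4 relies on transposing each block.

**Lemma 3.** *Let $2\le t\le m$, $q=2\lceil t/2\rceil$ and $D=\max\{t,\max_i\|g_i\|^2\}$. For every matrix $G$,*

$$\Psi_k(G)\le Ck\max\Big\{\sqrt t,\ \sqrt D\,k^{-1/q},\ (\|M\|/k)^{1/(2t)}\Big\}.$$

*Proof.* Fix a $k$-sparse pseudo-expectation. Put $\xi_i=\langle g_i,v\rangle$ and $\tau=q-t\in\{0,1\}$. For univariate polynomials $p$ of degree at most $2m$, define

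$$\Lambda(p)=\sum_i\tilde{\mathbb E}[s_ip(\xi_i)].$$

A nonnegative univariate polynomial is a sum of squares, and $s_i=s_i^2$. Hence $\Lambda$ preserves pointwise inequalities. Also $\Lambda(1)\le k$. The identity $\|g_i\|^2-\xi_i^2=\sum_{a<b}(g_{ia}v_b-g_{ib}v_a)^2$ gives

$$\Lambda(\xi^{2j+2})\le D\,\Lambda(\xi^{2j})\qquad(0\le j\le m-1). \tag{4}$$

Define $\lambda\ge0$ by $\Lambda(\xi^q)=k\lambda^q$. For $\mu>0$ and $0\le j\le q$, we have $\xi^j\le\mu^j(1+\xi^q/\mu^q)$. Therefore

$$\Lambda(\xi^j)\le2k\mu^j\qquad\text{whenever }\mu\ge\lambda. \tag{5}$$

The quantity to be bounded is $\Lambda(\xi)$. By (5), it suffices to bound $\lambda$, and we may assume $\lambda\ge48\sqrt t$.

Put $\gamma_i=s_i\xi_i^\tau$, $z_i=\gamma_iv^{\otimes(t-1)}$ and $U=\sum_iZ_iz_i$. All coordinates of $z_i$ and $U$ lie in $\mathcal P$, since $\tau+t-1\le m$. We bound $\tilde{\mathbb E}\|U\|^2$ from both sides.

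*Lower bound.* By the location of the roots, $\xi^\tau\mathrm{He}_t(\xi)\ge2^{-q}\xi^q$ when $|\xi|\ge4\sqrt t$. Otherwise $|\xi^\tau\mathrm{He}_t(\xi)|\le(6\sqrt t)^q$. So for all real $\xi$,

$$\xi^\tau\mathrm{He}_t(\xi)\ge2^{-q}\xi^q-2(6\sqrt t)^q.$$

By (3), $\tilde{\mathbb E}\langle U,v\rangle=\Lambda(\xi^\tau\mathrm{He}_t)\ge2^{-q-1}k\lambda^q$. Cauchy–Schwarz then gives

$$\tilde{\mathbb E}\|U\|^2\ge4^{-q-1}k^2\lambda^{2q}. \tag{6}$$

*Off-diagonal terms.* All the $z_i$ are multiples of one vector, so $z_i^\top Z_i^\top Z_jz_j=z_i^\top Z_j^\top Z_iz_j$. With $z=(z_1,\dots,z_n)$, we obtain

$$\|U\|^2=\sum_i\|Z_iz_i\|^2+z^\top Mz.$$

The function $\|M\|\|z\|^2-z^\top Mz$ is a sum of squares of elements of $\mathcal P$. By (5),

$$\tilde{\mathbb E}[z^\top Mz]\le\|M\|\,\Lambda(\xi^{2\tau})\le2\|M\|k\lambda^{2\tau}. \tag{7}$$

*Diagonal terms.* By (3) and the parallelogram identity,

$$\sum_i\tilde{\mathbb E}\|Z_iz_i\|^2\le2\Lambda\big(\xi^{2\tau}(D\,\mathrm{He}_{t-1}^2+t^2\mathrm{He}_{t-2}^2)\big).$$

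For $j\le t$ we have $|\mathrm{He}_j(\xi)|\le(|\xi|+2\sqrt t)^j$. So the polynomial inside $\Lambda$ is at most

$$(D+t)(|\xi|+2\sqrt t)^{2q-2}\le2D\cdot4^{q-1}\big(\xi^{2q-2}+(4t)^{q-1}\big).$$

Since $2q-2\le2m$, inequality (4) gives $\Lambda(\xi^{2q-2})\le D^{q/2-1}k\lambda^q$. Also $(4t)^{q-1}\le D^{q/2-1}\lambda^q$. Thus

$$\sum_i\tilde{\mathbb E}\|Z_iz_i\|^2\le2\cdot4^qD^{q/2}k\lambda^q. \tag{8}$$

One of the bounds (7) and (8) is at least half the bound (6). Hence $\lambda^{2t}\le4^{q+2}\|M\|/k$ or $\lambda^q\le16^{q+1}D^{q/2}/k$. Taking roots proves the lemma. ∎

The next lemma is proved in the Appendix.

**Lemma 4.** *If $G$ has i.i.d. standard Gaussian entries and $2\le t\le m$, then*

$$\mathbb E\|M\|\le L^{Ct}\max\{n,\sqrt{nd^t}\}.$$

We also use Talagrand's comparison theorem [16], in the form given in [17, Section 8.6]. Let $X$ be a centered $\sigma$-sub-Gaussian vector, $G$ a standard Gaussian vector of the same dimension, and $\mathcal K$ a bounded set containing $0$. With probability at least $1-2e^{-u^2}$,

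$$\sup_{W\in\mathcal K}\langle W,X\rangle\le C\sigma\Big(\mathbb E\sup_{W\in\mathcal K}\langle W,G\rangle+u\sup_{W\in\mathcal K}\|W\|_2\Big). \tag{9}$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $X$ be an $n\times d$ random matrix that is centered and $\sigma$-sub-Gaussian as a vector in $\mathbb R^{nd}$. With probability at least $1-(nd)^{-10}$,*

$$\Psi_k(X)\le b_k=\sigma L^{C_0}B(k)\qquad\text{for all }1\le k\le n.$$

*Proof.* We first show that $\mathbb E\Psi_k(G)\le L^CB(k)$ for a standard Gaussian matrix $G$. Standard Gaussian tail bounds give $\mathbb E\max_i\|g_i\|^2\le L^Cd$ and $\mathbb E\max_{i\ne j}|\langle g_i,g_j\rangle|\le L^C\sqrt d$.

If $k\le\sqrt n$, the claim follows from Lemma 2(4), because $R(k)=d^{1/4}$.

If $k>\sqrt n$, choose $t\le m$ with $R(k)=R_t(k)$. For $t=1$, Lemma 2(3) gives $\mathbb E\Psi_k(G)\le\sqrt k(\sqrt n+\sqrt d)\le B(k)$. For $t\ge2$, Lemmas 3 and 4 and Jensen's inequality give

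$$\mathbb E\Psi_k(G)\le L^Ck\big(1+\sqrt d\,k^{-1/q}+R_t(k)\big).$$

Since $k>\sqrt n$, $q\le2t-2$ and $n>d^{t-1}$,

$$kR_t(k)^q\ge k(\sqrt n/k)^{q/(2t)}d^{q/4}\ge\sqrt n\,d^{q/4}\ge d^{q/2}.$$

So $\sqrt d\,k^{-1/q}\le R_t(k)$, and the claim follows.

Now let $\mathcal K$ be the set of matrices $\tilde{\mathbb E}[sv^\top]$ arising from $k$-sparse pseudo-expectations. It contains $0$, does not depend on the data, and has support function $\Psi_k$. By Lemma 2(3), its elements have Frobenius norm at most $\sqrt k\le B(k)$. Apply (9) with $u^2=12L$ and take a union bound over $k$. ∎

For a set $S$ of row indices, let $A_S$ be the corresponding submatrix. The quantity $\max_{|S|\le k}\|A_S\|$ is the $k$-sparse singular value, which governs the upper half of the restricted isometry property for $A^\top$.

**Corollary 1.** *Suppose that for each $j\le k$, every sum of at most $j$ rows of $A$ has norm at most $\beta_j$. Then*

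$$\max_{|S|\le k}\|A_S\|^2\le4\sum_{j\le k}\beta_j^2/j^2. \tag{10}$$

*The choice $\beta_j=\Psi_j(A)$ gives a polynomial-time upper bound valid for every $A$. On the event of Theorem 1, its value at $X$ is at most*

$$4Lb_k^2/k\le\sigma^2L^C\big(d+kR(k)^2\big).$$

*Proof.* Fix a unit vector $v$. Splitting by sign shows that the $j$ largest of the numbers $|\langle a_i,v\rangle|$ sum to at most $2\beta_j$. The $j$-th largest is therefore at most $2\beta_j/j$, which proves (10). The last bound uses $b_j^2/j\le b_k^2/k$ from Lemma 1. Section 3.2 shows how to compute $\Psi_j$. ∎

The matrix $\tilde Y-\mathbf 1x^{*\top}$ has independent $\sigma$-sub-Gaussian rows, so it is $\sigma$-sub-Gaussian. So is its orthogonal projection $\tilde Y-\mathbf 1\bar x^{*\top}$. By Theorem 1, the event

$$E=\{\Psi_j(\tilde Y-\mathbf 1\bar x^{*\top})\le b_j\text{ for all }1\le j\le n\}$$

has probability at least $1-(nd)^{-10}$. On this event, every sparse feasible solution is accurate.

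**Theorem 2.** *Suppose that $E$ holds, at most $k<n$ points are corrupted, and $\|x-\bar x^*\|\le r$. Then the indicator of the corrupted set is feasible for (2). Every feasible $h$ with $\|h\|_1\le k$ satisfies*

$$\left\|\frac{\sum_i(1-h_i)y_i}{\sum_i(1-h_i)}-\bar x^*\right\|\le\frac{3b_k+2kr}{n-k}.$$

*Proof.* Let $O$ be the corrupted set. For its indicator, the matrix in (2) is $\tilde Y-\mathbf 1x^\top$ with some rows set to zero. By Lemma 2, its $\Psi_j$ value is at most $b_j+jr$.

For the second claim, use $\sum_i(\tilde y_i-\bar x^*)=0$ to write $\sum_i(1-h_i)(y_i-\bar x^*)$ as

$$-\sum_{i\in O}(\tilde y_i-\bar x^*)-\sum_{i\notin O}h_i(\tilde y_i-\bar x^*)+\sum_{i\in O}(1-h_i)(y_i-x)+\sum_{i\in O}(1-h_i)(x-\bar x^*).$$

By Lemma 2(1), the first two sums have norm at most $b_k$ each. By the same part and feasibility, the third has norm at most $b_k+kr$. The fourth has norm at most $kr$. Divide by $\sum_i(1-h_i)\ge n-k$. ∎

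**Remark 1.** On $[0,1]^n$ we have $\|h\|_1\le\|h\|_p^p\le\|h\|_0$ for $0<p\le1$. So Theorem 2 also covers global minimizers of the $\ell_0$ and $\ell_p$ objectives of [1] under our constraint. On $E$, the average of the samples left untouched is within $b_k/(n-k)$ of $\bar x^*$. Either average may therefore serve as the target.

## 3 Algorithm

### 3.1 General framework

As in [1, 2], we alternate between the outlier indicator vector and the center.

> **Algorithm 1.** Robust Sub-Gaussian Mean Estimation via $\ell_1$ Minimization
>
> **Input:** $y_1,\dots,y_n$ and $\sigma$.
>
> **Initialize:** $x^{(0)}$ is the coordinate-wise median, $r^{(0)}=\sqrt d\,b_n$, and $T=\lceil\log_{3/2}(n\sqrt d)\rceil$.
>
> **For** $\ell=0,\dots,T$:
>
> - Step 1: Let $h^{(\ell)}$ solve (2) with $x=x^{(\ell)}$ and $r=r^{(\ell)}$.
> - Step 2: Set $x^{(\ell+1)}=\sum_i(1-h_i^{(\ell)})y_i\big/\sum_i(1-h_i^{(\ell)})$ and $r^{(\ell+1)}=\frac23r^{(\ell)}+4b_n/n$.
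>
> **Output:** $\hat x=x^{(T+1)}$ and $\hat h=h^{(T)}$.

**Theorem 3.** *Draw $n$ samples from any $\sigma$-sub-Gaussian distribution on $\mathbb R^d$. With probability at least $1-(nd)^{-10}$, for every $\alpha\le1/4$ and every $\alpha$-corruption, Algorithm 1 returns $\hat x$ with*

$$\|\hat x-\bar x^*\|\le39\,\sigma L^{C_0}\,\mathcal E(n,d,\alpha).$$

*Consequently, with probability at least $1-2(nd)^{-10}$,*

$$\|\hat x-x^*\|\le C\sigma\sqrt{(d+L)/n}+39\,\sigma L^{C_0}\,\mathcal E(n,d,\alpha).$$

*Proof.* Assume $E$. We show by induction that $\|x^{(\ell)}-\bar x^*\|\le r^{(\ell)}$.

Every clean point is within $b_1\le b_n$ of $\bar x^*$, and most points are clean. So each coordinate of the median has error at most $b_n$, which proves the case $\ell=0$.

For the inductive step, Theorem 2 gives $\|h^{(\ell)}\|_1\le k$ and

$$\|x^{(\ell+1)}-\bar x^*\|\le\frac{3b_k+2kr^{(\ell)}}{n-k}\le\frac{4b_n}{n}+\frac23r^{(\ell)}=r^{(\ell+1)}.$$

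For $\ell\ge T$ we have $r^{(\ell)}\le(2/3)^\ell\sqrt d\,b_n+12b_n/n\le13b_n/n$. By Lemma 1, $kr^{(T)}\le13b_k$. The last iteration therefore has error at most $29b_k/(n-k)\le39b_k/n$.

The second claim follows from the usual sub-Gaussian bound on $\|\bar x^*-x^*\|$. ∎

**Corollary 2.** *Let $\bar\Sigma=\frac1n\sum_i(\tilde y_i-\bar x^*)(\tilde y_i-\bar x^*)^\top$ and $\hat\Sigma=\frac1n\sum_i(1-\hat h_i)^2(y_i-\hat x)(y_i-\hat x)^\top$. On $E$, for $1\le\alpha n\le n/4$,*

$$\|\hat\Sigma-\bar\Sigma\|\le\sigma^2L^C\Big(\frac dn+\inf_{t\ge1}\alpha^{1-\frac1t}\max\{1,d^t/n\}^{\frac1{2t}}\Big).$$

*Proof.* Put $a_i=(1-\hat h_i)(y_i-\hat x)$ and $\tilde a_i=\tilde y_i-\hat x$. Both $x^{(T)}$ and $\hat x$ are within $13b_n/n$ of $\bar x^*$. By feasibility and $E$, any sum of at most $j$ of the $a_i$, or of the $\tilde a_i$, has norm at most $40b_j$. Moreover,

$$n(\hat\Sigma-\bar\Sigma)=\sum_{i\in O}(a_ia_i^\top-\tilde a_i\tilde a_i^\top)-\sum_{i\notin O}(2\hat h_i-\hat h_i^2)\,\tilde a_i\tilde a_i^\top+n(\hat x-\bar x^*)(\hat x-\bar x^*)^\top.$$

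The vector $\hat h$ is a convex combination of $k$-sparse binary vectors. So (10) bounds the norm of each sum by $CLb_k^2/k$. The last term has norm at most $Cb_k^2/n$. Finally, $b_k^2/(kn)\le\sigma^2L^C(d/n+\alpha R(k)^2)$. ∎

**Remark 2.** The condition $\alpha\le1/4$ is used to make the iteration contract. For any fixed $\alpha_0<1/2$, the filter of [19] supplies a center with error $O_{\alpha_0}(\sqrt L\,b_n/n)$, because Corollary 1 gives $\|\bar\Sigma\|\le4Lb_n^2/n^2$. One application of Theorem 2 from that center gives error $O_{\alpha_0}(\sigma L^C\mathcal E)$ for all $\alpha\le\alpha_0$.

### 3.2 Solving Step 1 and complexity analysis

There are at most $\sum_{j\le m}d^j\le2d^m\le2nd$ monomials in $v$ of degree at most $m$. So $\mathcal P$ is spanned by at most $2nd(n+1)$ monomials, however large $m$ is.

A pseudo-expectation is described by its positive semidefinite moment matrix on these monomials. The identities $s_i^2=s_i$ and $\|v\|^2=1$, and the remaining conditions of Definition 3, are linear constraints on this matrix. Its entries lie in $[-1,1]$. Thus $\Psi_j$ is the value of a bounded semidefinite program of polynomial size.

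Each constraint in (2) is convex in $h$, and an optimal pseudo-expectation gives a separating hyperplane. The ellipsoid method therefore solves Step 1 in polynomial time. As is customary, we suppress numerical error, which can be made exponentially small at polynomial cost. There are $O(L)$ iterations, so Algorithm 1 runs in polynomial time with an absolute exponent.

## 4 Lower bounds

The first term of (1) is unavoidable. If the first $k$ of $n$ standard Gaussian samples are replaced by zero, then $\bar x^*$ is conditionally Gaussian with covariance $kI/n^2$ given the data. Every estimator thus has recovery error $\Omega(\sqrt{\alpha d/n})$ with constant probability. By Lemma 1, this term dominates (1) when $k$ is bounded.

For the second term we use low-degree polynomial tests [14]. Let $\mathbb Q$ be the law of $n$ clean samples from $\mathcal N(0,I)$.

**Theorem 4.** *There are absolute constants $\sigma_0\ge1$ and $\kappa_0$ such that the following holds whenever $1\le k=\alpha n\le n/4$ and $\kappa\ge\kappa_0$. There is a random $\sigma_0$-sub-Gaussian distribution, with mean $x^*$, and a way of corrupting $n$ samples from it, with resulting law $\mathbb P$, such that:*

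1. *$\|x^*\|\ge\alpha R(k)/(3\kappa)$. With probability at least $1-C/k$, at most $k$ samples are replaced and*
$$\Big\|\frac1n\sum_iy_i-\bar x^*\Big\|\ge\frac{\alpha R(k)}{6\kappa}.$$
2. *Every polynomial $f$ of degree at most $\Delta\le\kappa^4/64$ in the data satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\frac{C\sqrt\Delta}{\kappa^2}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

An estimator with recovery error below $\alpha R(k)/(12\kappa)$ would distinguish $\mathbb P$ from $\mathbb Q$, by comparing its output with the observed average. An equally accurate estimator of $x^*$ would do so by comparing its output with $0$.

*Proof.* Write $R=R(k)$, $\eta=\alpha/2$ and $\rho=\max\{1,R/\kappa\}$. Let $\phi$ be the standard normal density. We construct a centered law $\pi=(1-\eta)\pi_{\rm in}+\eta\pi_{\rm out}$ on $\mathbb R$ with three properties:

- $\pi_{\rm out}$ has mean at least $2\rho/3$.
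- Both components have second moment $O(\rho^2)$.
- $\pi_{\rm in}$ is a unit-variance Gaussian or has density at most $2\phi$.

The last property makes $\pi_{\rm in}$ sub-Gaussian with an absolute constant. Put $\hat\pi_j=\mathbb E_\pi\mathrm{He}_j/\sqrt{j!}$.

*Case 1: $R\le\kappa$.* Let $\pi=\mathcal N(0,1)$, and let $\pi_{\rm out}$ be the law of the absolute value of a standard Gaussian. These determine $\pi_{\rm in}$, whose density lies between $0$ and $2\phi$. Here $\hat\pi_j=0$ for all $j\ge1$.

In the other cases $\rho=R/\kappa>1$. Let $t=1$ if $k\le\sqrt n$, and $t=m$ otherwise. Then

$$R^4\le d,\qquad n\alpha^2(R^4/d)^t\le1,\qquad\alpha R^{2t-2}\le1. \tag{11}$$

The first inequality is from Lemma 1, and for $k\le\sqrt n$ the others are immediate. For $k>\sqrt n$, the second is $R\le R_m(k)$. The third is trivial if $m=1$, and otherwise it is $R\le R_{m-1}(k)$. We will arrange that

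$$\hat\pi_j=0\quad(1\le j<2t),\qquad|\hat\pi_j|\le2\alpha(2\rho)^j\quad(j\ge2t). \tag{12}$$

*Case 2: $t=1$.* Take $\pi_{\rm out}=\mathcal N(\rho,1)$ and $\pi_{\rm in}=\mathcal N(-\eta\rho/(1-\eta),1)$. The identity $\mathbb E_{\mathcal N(\mu,1)}\mathrm{He}_j=\mu^j$ gives (12).

*Case 3: $t\ge2$.* Let $\zeta$ equal $-2\rho$ with probability $1/(1+2^{2t-1})$, and $\rho$ otherwise. Then $\mathbb E\zeta\ge2\rho/3$ and $\mathbb E\zeta^{2t-1}=0$. Let $\pi_{\rm out}$ be the law of $\zeta$ plus an independent standard Gaussian. Put

$$\theta_0=0,\qquad\theta_j=-\frac{\eta}{1-\eta}\,\frac{\mathbb E\zeta^j}{\sqrt{j!}}\quad(1\le j\le2t-1).$$

Since $\theta_{2t-1}=0$, we have $\|\theta\|\le\frac32\alpha(2\rho)^{2t-2}$.

Let $J=[-3\sqrt t,3\sqrt t]$, and let $\|\cdot\|_\phi$ be the norm of $L^2(\phi)$. For a polynomial $p$ of degree at most $2t-1$, Cauchy–Schwarz and Gaussian hypercontractivity give

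$$\int_{J^c}p^2\phi\le3^{2t-1}\sqrt{2e^{-9t/2}}\,\|p\|_\phi^2\le\tfrac12\|p\|_\phi^2.$$

So the Gram matrix on $J$ of the first $2t$ orthonormal Hermite polynomials is at least $I/2$. Hence there is such a polynomial $p$ with

$$\int_Jp\,\frac{\mathrm{He}_j}{\sqrt{j!}}\,\phi=\theta_j\quad(0\le j<2t),\qquad\|p\|_\phi\le3\alpha(2\rho)^{2t-2}.$$

By (11), $\|p\|_\phi\le3(2/\kappa)^{2t-2}$. Cramér's inequality $|\mathrm{He}_j(\xi)|\le1.09\sqrt{j!}\,e^{\xi^2/4}$ gives $\sup_J|p|\le C^t\|p\|_\phi$. This is at most $1$ if $\kappa_0$ is large enough.

Let $\pi_{\rm in}$ have density $(1+p\mathbf 1_J)\phi$. Then $\hat\pi_j=0$ for $1\le j<2t$. For $j\ge2t$ we have $|\hat\pi_j|\le\eta(2\rho)^j+\|p\|_\phi$, so (12) holds.

*Proof of part 1.* Draw $v$ uniformly from the unit sphere. The clean distribution is $\pi_{\rm in}$ along $v$ and an independent standard Gaussian on $v^\perp$. Independently for each sample, with probability $\eta$, replace the component along $v$ by a draw from $\pi_{\rm out}$.

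Since $\pi$ is centered, the mean of $\pi_{\rm in}$ is at most $-\alpha\rho/3$. The change in one sample along $v$ has mean at least $\alpha\rho/3$ and second moment at most $C\alpha\rho^2$. Apply Chebyshev's inequality to the average change and to the number of replacements.

*Proof of part 2.* In Case 1 we have $\mathbb P=\mathbb Q$. Otherwise, given $v$, the likelihood ratio of one sample is $\sum_j\hat\pi_j\mathrm{He}_j(\langle y,v\rangle)/\sqrt{j!}$. Let $F$ be the orthogonal projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $\Delta$. Let $v'$ be an independent copy of $v$. Hermite orthogonality gives

$$\mathbb E_{\mathbb Q}F^2=\sum_{j_1+\dots+j_n\le\Delta}\ \prod_i\hat\pi_{j_i}^2\ \mathbb E\langle v,v'\rangle^{j_1+\dots+j_n}.$$

For $j\le\Delta$ we have $0\le\mathbb E\langle v,v'\rangle^j\le(\Delta/d)^{j/2}$. Put $\omega=4\sqrt\Delta/\kappa^2\le1/2$. By (11) and (12),

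$$\log\mathbb E_{\mathbb Q}F^2\le n\sum_{j\ge1}\hat\pi_j^2(\Delta/d)^{j/2}\le4n\alpha^2\sum_{j\ge2t}\omega^j(R^4/d)^{j/2}\le8\omega^2.$$

Thus $\operatorname{Var}_{\mathbb Q}F\le C\omega^2$. Since $\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\operatorname{Cov}_{\mathbb Q}(F,f)$, part 2 follows. ∎

**Remark 3.** Theorem 4 is a statement about polynomial tests. Such bounds are standard evidence of computational hardness, but they do not rule out all polynomial-time algorithms (see, for example, [20]).

For few outliers there is also a direct reduction. Fix $\varepsilon>0$, and let $n$ and $d$ be polynomially related. The bipartite planted clique conjecture [15] asserts that no efficient test detects a $k\times\ell$ all-ones block planted in a random $n\times d$ sign matrix when $k\le n^{1/2-\varepsilon}$ and $\ell\le d^{1/2-\varepsilon}$.

Multiply the entries by absolute values of independent standard Gaussians. The null matrix becomes a Gaussian sample. The planted matrix becomes an $\alpha$-corrupted Gaussian sample whose average has moved by $\Omega(\alpha\sqrt\ell)$ with high probability. So the conjecture excludes recovery error $\alpha d^{1/4-\varepsilon}$ in this range, even for known covariance.

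**Remark 4.** For $n\ge d$, Corollary 2 estimates the population covariance with spectral error $\tilde O(\sqrt{d/n}+\alpha R^2)$. This is tight in the same sense. In Case 3, the clean variance along $v$ is at most $1-\alpha\rho^2/2$, so error below $\alpha R^2/(4\kappa^2)$ would give a test. In Case 1 we have $\alpha R^2\le\kappa^2\alpha$, and in Case 2 we have $\alpha R^2\le\sqrt{d/n}$. There the minimax lower bound $\Omega(\alpha+\sqrt{d/n})$ of [21] applies.

## 5 Conclusion

With the spectral constraint replaced by a semidefinite bound on sparse sums, the outlier indicator program of [1] achieves the rate (1) for every sub-Gaussian distribution and every sample size. Low-degree lower bounds match this rate up to logarithmic factors in every regime. It remains open to derive all of (1) from one standard hardness assumption. Our semidefinite programs are large, and attaining the same rate with a fast spectral method is a second open problem.

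## 6 Appendix: Proof of Lemma 4

Write $\lesssim$ for inequality up to a factor $L^{Ct}$. Since $t\le2L$, we have $t!\lesssim1$. Recall that $N=d^{t-1}<n$.

### 6.1 Three standard facts

First, independent positive semidefinite $p\times p$ random matrices $T_i$ satisfy [18]

$$\mathbb E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\mathbb ET_i\Big\|+C\log(2p)\,\mathbb E\max_i\|T_i\|. \tag{13}$$

In every use below, $\log(2p)=O(L)$.

Second, let $g$ be standard Gaussian. For unit vectors $u,u'$,

$$\mathbb E[\mathrm{He}_t(\langle g,u\rangle)\mathrm{He}_t(\langle g,u'\rangle)]=t!\,\langle u,u'\rangle^t.$$

The tensors $u^{\otimes t}$ span the symmetric tensors, and symmetrization is an orthogonal projection. Hence

$$\mathbb E\langle Z(g),A\rangle^2\le t!\,\|A\|_F^2\qquad(A\in\mathbb R^{d\times N}). \tag{14}$$

Third, Gaussian hypercontractivity states that $\|f\|_{L^{2p}}\le(2p-1)^{\deg(f)/2}\|f\|_{L^2}$ for $p\ge1$. By the triangle inequality, a vector-valued polynomial of degree at most $2t$ satisfies $(\mathbb E\|f\|^{2p})^{1/p}\le(2p)^{2t}\,\mathbb E\|f\|^2$. Taking $p=L$ shows that $\mathbb E\max_j\|f_j\|^2\lesssim\mathbb E\|f\|^2$ for any $n^2$ or fewer copies of $f$, independent or not.

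Let $Z_1',\dots,Z_n'$ be independent copies of the $Z_i$. Applying (14) entry by entry gives $\mathbb E\|Z_i\|_F^2\le t!\,d^t$ and $\mathbb E\|Z_j'^\top Z_i\|_F^2\le(t!)^2Nd^t$. Therefore

$$\mathbb E\max_i\|Z_i\|_F^2\lesssim d^t,\qquad\mathbb E\max_{i,j}\|Z_j'^\top Z_i\|_F^2\lesssim Nd^t\le nd^t. \tag{15}$$

### 6.2 The norm of $M$

*Decoupling.* Let $M'$ have blocks $M'_{ij}=Z_j'^\top Z_i$ for all $i,j$. Choose $S\subseteq\{1,\dots,n\}$ uniformly at random, and keep only the blocks of $M$ with $i\in S$ and $j\notin S$. The average of this matrix over $S$ is $M/4$. For fixed $S$, the retained blocks are distributed as a submatrix of $M'$. Thus $\mathbb E\|M\|\le4\,\mathbb E\|M'\|$.

Let $K_i=[M'_{i1},\dots,M'_{in}]$ be the $i$-th block row, so that $\|M'\|^2=\|\sum_iK_i^\top K_i\|$. Given the $Z_j'$, these block rows are independent.

*The expectation of one term.* For $u=(u_1,\dots,u_n)\in(\mathbb R^N)^n$, the $a$-th coordinate of $K_iu$ is $\langle Z_i,\sum_j(Z_j'e_a)u_j^\top\rangle$. Let $\Gamma$ be the Gram matrix with entries $\langle Z_j',Z_l'\rangle$. Summing (14) over $a$ gives

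$$\mathbb E\big[\|K_iu\|^2\,\big|\,Z'\big]\le t!\sum_{j,l}\Gamma_{jl}\langle u_j,u_l\rangle\le t!\,\|\Gamma\|\,\|u\|^2.$$

We have $\|\Gamma\|=\|\sum_j\operatorname{vec}(Z_j')\operatorname{vec}(Z_j')^\top\|$. So (13), (14) and (15) give $\mathbb E\|\Gamma\|\lesssim n+d^t$.

*The largest term.* Let $T_j$ be the block-diagonal matrix whose $i$-th block is $M'_{ij}M_{ij}'^\top$. Then $\max_i\|K_i\|^2=\|\sum_jT_j\|$, and the $T_j$ are independent given the $Z_i$. For $w\in\mathbb R^N$, inequality (14) gives

$$\mathbb E\big[\|Z_i^\top Z_j'w\|^2\,\big|\,Z\big]\le t!\,\|Z_i\|_F^2\,\|w\|^2.$$

Thus $\|\mathbb E[T_j\mid Z]\|\le t!\max_i\|Z_i\|_F^2$. By (13) and (15), $\mathbb E\max_i\|K_i\|^2\lesssim nd^t$.

*Conclusion.* Apply (13) to the matrices $K_i^\top K_i$, conditionally on the $Z_j'$, and then take expectations. We obtain

$$\mathbb E\|M'\|^2\lesssim n\,\mathbb E\|\Gamma\|+\mathbb E\max_i\|K_i\|^2\lesssim n^2+nd^t.$$

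Hence $\mathbb E\|M\|\lesssim\max\{n,\sqrt{nd^t}\}$. ∎
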